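# The Price of Aggregation in Dynamic Assortment Planning Under Nested Logit Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a seller who offers assortments from $M$ nests of $N$ products each to $T$ customers with unknown nested logit preferences. The policy of Chen, Shi, Wang and Zhou (2021) learns from aggregated data only: the nest that was chosen and an unbiased signal of the revenue. We ask how well any policy can do with these data. When the dissimilarity parameters are unknown numbers in $[\gamma,1]$, with $\gamma\le 1/2$, we show that the minimax regret is, up to logarithmic factors,
$$\min\big\{\sqrt{MNT},\ \ \gamma^{-1/3}M^{4/9}T^{5/9},\ \ M^{1/3}T^{2/3}\big\}.$$
For fixed $\gamma$, a factor $\sqrt N$ is therefore unavoidable until $N$ reaches $(T/M)^{1/9}$, and further products cost nothing. For large catalogs the optimal exponent is $5/9$, whereas the existing guarantee for discretized thresholds is $2/3$. Our policy evaluates a whole interval of revenue-ordered assortments by interpolation. It estimates neither product utilities nor dissimilarity parameters, and needs no bound on the utilities. The lower bound allows arbitrary assortments.

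## 1. Introduction

In the nested logit model, a customer chooses a category (a nest) and then a product in it. With known parameters, an optimal assortment offers in each nest a *level set*, meaning all products whose revenue reaches a threshold (Davis et al. 2014). With unknown parameters, the seller must learn while selling. Performance is then measured by regret, the expected revenue lost against the optimal assortment.

Chen, Shi, Wang and Zhou (2021), henceforth CSWZ, gave the first policy for this problem. Their main idea is aggregation: each level set is described by two numbers, its attraction and its mean revenue, and only these are estimated. They obtain regret $\tilde O(\sqrt{MNT}+MN^2)$ for bounded utilities and a lower bound of $\Omega(\sqrt{MT})$, and they conjecture that the factor $\sqrt N$ is necessary. For large $N$ they round thresholds to a grid of mesh $\delta$, at a loss of at most $\delta$ per period. The best guarantee this yields is $\tilde O(M^{1/3}T^{2/3})$.

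Their policy never uses the identity of the purchased product. In their reduced model (Eq. (7) of CSWZ), the seller sees the chosen nest and a revenue with the correct conditional mean. Such feedback also arises in its own right. For example, an advertiser may choose which products appear on each merchant's page and know each product's conversion rate, yet be told only which merchant was visited and whether the visit converted. This raises a question that does not seem to have been considered: *what is the smallest regret attainable from aggregated feedback?*

We show in Theorems 1 and 2 that the answer is
$$\Psi:=\min\big\{\sqrt{MNT},\ \gamma^{-1/3}M^{4/9}T^{5/9},\ M^{1/3}T^{2/3}\big\}\tag{1}$$
up to powers of $\log T$, in all four parameters at once. For fixed $\gamma$, the rate $\sqrt{MNT}$ is optimal when $T\ge MN^9$, and gives way to $M^{4/9}T^{5/9}$ for larger catalogs. For large $N$, the grid guarantee is optimal only when $\gamma$ is as small as about $(M/T)^{1/3}$.

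The key technical points are the following.

1. **A variational formula.** The optimal value of a nest is the maximum of a continuous function of the threshold, and this function falls at most quadratically from its peak. A threshold with relative error $h$ loses $O(h^2/\gamma)$.
2. **Interpolation.** Mean revenues determine the ratios of the utility sums of level sets through an integral identity. We use it to evaluate all thresholds in a cell of relative width $h$ from accurate measurements at two of them and rough measurements at the others.
3. **One cell costs as much as one assortment.** For fixed $\gamma$, accuracy $\rho$ requires $(h/\rho)^2$ rough measurements, each losing $h^2$. When $\rho\ge h^4$, this is at most the cost $1/\rho$ of testing a single assortment. The regret is thus about $\sqrt{MT/h}+h^4T$, which gives the exponent $5/9$.
4. **A hidden improvement.** For the lower bound we tie many level sets and improve one without changing the aggregated data of the other tied sets. We show that every assortment that reveals the change faster is correspondingly suboptimal.

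### 1.1. Related works

The decomposition across nests, the optimality of level sets and the location of the optimal threshold are due to Davis et al. (2014), Li and Rusmevichientong (2014) and Li et al. (2015). CSWZ is the closest work on regret. Dong et al. (2025) study offline learning under nested logit, and Yu et al. (2026) design experiments that identify the nests. Both use product-level choices.

For the multinomial logit model, Agrawal et al. (2019) obtain regret $\tilde O(\sqrt{NT})$ under a capacity constraint, and Chen, Wang and Zhou (2018) obtain $\Theta(\sqrt T)$ without one. Our search for the optimal revenue adapts the latter's comparison of earned revenue with a trial value. Comparing each nest with the no-purchase option alone is the rank-breaking idea of Saha and Gaillard (2024).

The exponent $2/3$ is familiar from posted pricing (Kleinberg and Leighton 2003). Running local learners on intervals under an optimistic master appears in Wang et al. (2021) and Liu et al. (2021). Those papers assume a smooth objective, whereas ours is a step function with arbitrary jumps. Our integral identity is the classical inversion formula for mean residual life (Hall and Wellner 1981). The last step of our lower bound follows Auer et al. (2002), applied nest by nest as in CSWZ, with a stopping device like that of Dekel et al. (2014).

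### 1.2. Notations and paper organization

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants only. We write $[N]=\{1,\dots,N\}$ and $\Lambda=20\log(2T)$. Section 2 gives the model and its structure, Section 3 the policy, and Section 4 the lower bound. Section 5 concludes. The lemmas are proved after the references.

## 2. Model specifications and assortment space reductions

### 2.1. The nested logit model with aggregated feedback

Product $j$ of nest $i$ has revenue $r_{ij}$ and utility parameter $v_{ij}$. For $S\subseteq[N]$ let
$$V_i(S)=\sum_{j\in S}v_{ij},\qquad u_i(S)=V_i(S)^{\gamma_i},\qquad R_i(S)=\frac{\sum_{j\in S}r_{ij}v_{ij}}{V_i(S)},$$
all equal to zero for $S=\emptyset$. In period $t$ the seller offers $\mathbf S^{(t)}=(S_1,\dots,S_M)$. The customer chooses nest $i_t=i$ with probability $u_i(S_i)/(1+\sum_{i'}u_{i'}(S_{i'}))$, and otherwise leaves ($i_t=0$). Within nest $i$ she chooses $j_t=j\in S_i$ with probability $v_{ij}/V_i(S_i)$. The expected revenue is
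$$R(\mathbf S)=\frac{\sum_i u_i(S_i)R_i(S_i)}{1+\sum_i u_i(S_i)},\qquad R^*=\max_{\mathbf S}R(\mathbf S).$$

We assume the following.

- **(A1)** The revenues $r_{ij}\in[0,1]$ and the horizon $T\ge M$ are known. The $v_{ij}>0$ are unknown.
- **(A2)** The $\gamma_i\in[\gamma,1]$ are unknown, and $\gamma\in(0,1/2]$ is known.
- **(A3)** The seller observes only $i_t$ and a signal $Y_t\in[0,1]$. If $i_t=0$, then $Y_t=0$. Otherwise $Y_t$ is a fresh draw from a distribution attached to the chosen product, with mean $r_{i_tj_t}$.

The regret is $\mathbb E\sum_{t\le T}(R^*-R(\mathbf S^{(t)}))=\mathbb E\sum_{t\le T}(R^*-Y_t)$. The minimax regret takes the worst case over all instances satisfying (A1)–(A3). Exact revenues are one admissible signal, so our upper bound also applies in the setting of CSWZ.

### 2.2. Assortment space reductions

Fix a *target* $z\in[0,1]$. Put $f_i(S)=u_i(S)(R_i(S)-z)$ and $f_i^*=\max_S f_i(S)\ge0$. Then
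$$R(\mathbf S)-z=\frac{\sum_i f_i(S_i)-z}{1+\sum_i u_i(S_i)},\tag{2}$$
so $z\le R^*$ if and only if $\sum_i f_i^*\ge z$.

Now fix a nest, drop its index, and write $g=\gamma_i$. For $x\ge0$ let $\mathcal L(x)=\{j:r_j\ge z+x\}$, and write $V(x)$, $u(x)$, $f(x)$ for the values at this set. Define
$$G(x)=\sum_j v_j(r_j-z-x)_+,\qquad m(x)=G(x)/V(x).$$
If $\mathcal L(x)$ is nonempty, its mean revenue is $z+x+m(x)$, and $f(x)=u(x)(x+m(x))$. Aggregated feedback measures $u(x)$ and $m(x)$ directly, but not $V(x)$, $G(x)$ or $g$.

When $f^*>0$, fix a maximizer $S^*$ of $f$. Let $V^*$ be its utility sum, let $z+s^*$ be its mean revenue, and put $x^*=(1-g)s^*$.

**Lemma 1.** *Suppose $f^*>0$.*

*(a) If $0\le x\le x^*\le x+\delta$, then $f(x)\ge f^*-\delta u(x)$. In particular, $f(x^*)=f^*$.*

*(b) If $g<1$, then*
$$H(x):=\Big(\frac{G(x)}{g}\Big)^{g}\Big(\frac{x}{1-g}\Big)^{1-g}$$
*satisfies $H(x)\le f(x)$ for all $x\ge0$, and $H(x^*)=f^*$.*

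Part (a) is a one-nest form of the discretization lemma of CSWZ. Part (b) gives much more near $x^*$. Call an interval $\mathcal C=[x_0,(1+h)x_0]$ a *cell*.

**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property. Suppose $f^*>0$, $g<1$, $h\le c_0\gamma$ and $x^*\in\mathcal C$. Then for all $x\in\mathcal C$,*
$$\frac{V(x)}{V^*},\ \frac{G(x)}{gs^*V^*}\in\Big[\frac12,2\Big],\qquad H(x)\ge f^*\exp\Big\{-\frac{(x/x^*-1)^2}{\gamma}\Big\}.$$
*Moreover, the total variation of $1/m$ on $\mathcal C$ is $O(h/(g^2s^*))$.*

For $a\le x\le b$ in such a cell, define $J(x)=\int_{x_0}^x dy/m(y)$ and
$$F_{ab}(x)=\min_{0\le\alpha\le1}u(a)^\alpha u(b)^{1-\alpha}\Big[x+\big(m(a)e^{J(a)-J(x)}\big)^{\alpha}\big(m(b)e^{J(b)-J(x)}\big)^{1-\alpha}\Big].\tag{3}$$

**Lemma 3.** *Under the hypotheses of Lemma 2, $H(x)\le F_{ab}(x)\le f(x)$.*

So $F_{ab}$ is a lower bound on $f$ that is exact at $x^*$. It does not involve $g$. Apart from the values at the *anchors* $a$ and $b$, it depends on the model only through an integral, in which estimation errors average out.

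## 3. Interpolation-based dynamic assortment planning policies

The policy searches for $R^*$ by bisection. To test a target $z$, it lets each nest choose optimistically among several learners.

A *learner* for a nest proposes a set $S$, receives an outcome, and proposes again. When it is run alone, the outcome is a purchase with probability $u(S)/(1+u(S))$, accompanied by a signal as in (A3). Otherwise it is a no-purchase. For each learner we record:

- $n$, the number of purchases it has received;
- $\ell$, the number of no-purchases;
- $Z$, the sum of $Y-z$ over its purchases.

Given a bound $K$ on the number of learners per nest and a tolerance $\epsilon\ge0$, set
$$\beta(n)=C_1\big(\sqrt{\Lambda n}+\Lambda+\epsilon n\big),\qquad B=MK\big(\beta(T/(MK))+1\big),$$
where $C_1\ge1$ is a sufficiently large absolute constant.

> **Algorithm 1.** A *run with target $z$* starts fresh copies of all learners. In each period, every nest selects a learner with the largest index $\sup\{w\in\mathbb R:w\ell\le Z+\beta(n)\}$ and offers its proposal. (The index may be $\pm\infty$.) If $i_t=0$, all selected learners receive a no-purchase. If $i_t=i\ge1$, the selected learner of nest $i$ receives the purchase and $Y_t$, and the others receive nothing.
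>
> Start with $[\underline z,\bar z]=[0,1]$, and stop when the $T$ periods are used up.
>
> 1. While $d=\bar z-\underline z>1/T$, start a run of $\lceil8B/d\rceil$ periods with target $z=(\underline z+\bar z)/2$. Abort it as soon as its cumulative shortfall $\sum_t(z-Y_t)$ exceeds $B$. If it is aborted, set $\bar z=z$. Otherwise set $\underline z=z-d/4$.
> 2. Spend the remaining periods in one run with target $\underline z$.

### 3.1. The learners

A *constant learner* always proposes the same set. The *cell learner* below takes a cell $\mathcal C$ and a guess $\sigma$ of $s^*$. Put
$$P=\lceil\log_2(\gamma^2/h^2)\rceil,\qquad \rho_p=2^{-p}h^2/\gamma,\qquad n_p=\Big\lceil\frac{\Lambda}{\sigma^2\rho_p^2}\Big\rceil,\qquad q_p=\Big\lceil\frac{\Lambda}{\gamma\sigma^2\rho_p}\Big\rceil.$$
Note that $\rho_P\asymp h^4/\gamma^3$. Let $\mathcal X$ consist of $2^P+1$ equally spaced points of $\mathcal C$, including both endpoints. The absolute constant $C_2\ge1$ is fixed in the proof of Lemma 5.

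> **Algorithm 2 (cell learner).** Set $[a,b]=\mathcal C$. For $p=1,\dots,P$, do the following with fresh data.
>
> 1. *Anchors.* For $x=a$ and $x=b$, propose $\mathcal L(x)$ until $n_p$ purchases occur. Estimate $u(x)$ by $n_p$ divided by the number of no-purchases, and $m(x)$ by the average signal minus $z+x$.
> 2. *Sweep.* Divide $\mathcal C$ into $2^p$ equal pieces. At each left endpoint $x_k$, propose $\mathcal L(x_k)$ until $q_p$ purchases occur, and estimate $m(x_k)$ in the same way. Let $\hat J(x)$ be the integral from $x_0$ to $x$ of the step function equal to $1/\hat m(x_k)$ on the $k$th piece.
> 3. *Update.* Insert the estimates into (3) to get $\hat F$ on $\mathcal X\cap[a,b]$. Replace $a$ and $b$ by the smallest and largest points with $\hat F(x)\ge e^{-3C_2\rho_p}\max\hat F$. If an estimate of $u$ or $m$ is not positive and finite, leave $a,b$ unchanged.
>
> After phase $P$, always propose $\mathcal L(a)$.

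The objective in (3) is a sum of two exponentials in $\alpha$, so its minimum has a closed form. We use three families of learners.

| Family | Learners in each nest | $K$ | $\epsilon$ |
|---|---|---|---|
| I | a constant learner for each distinct $\mathcal L(x)$ | $N+1$ | $0$ |
| II | constant learners $\mathcal L(k\delta)$ for $0\le k\le1/\delta$ | $O(1/\delta)$ | $\delta$ |
| III | the constant learner $\mathcal L(0)$, and cell learners for all $x_0=(1+h)^k/T\le1$ and $\sigma=2^{k'}/T\le1$ | $O(\Lambda^2/h)$ | $h^4/\gamma^3+1/T$ |

Here $k,k'$ are nonnegative integers, $\delta\le1$, and $\gamma/T\le h\le c_0\gamma$.

### 3.2. Regret analysis

**Theorem 1.** *Under (A1)–(A3), Algorithm 1 with one of these families, chosen from $(M,N,T,\gamma)$ alone, has regret $O(\Psi\log^{5/2}(2T))$.*

**Remark 1.** Even in the regime $\Psi=\sqrt{MNT}$, this removes the additive $MN^2$ term and the bound on utilities in CSWZ, at the cost of logarithmic factors.

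For a nest and a target, let $w=\min\{f^*,1\}$. The *loss* of a proposal $S$ is $\Delta(S)=(w-f(S))_+/u(S)$, with $0/0=0$. A learner's *accumulated loss* is the sum of $\Delta$ over the steps at which it received a purchase. Lemmas 4 and 5 concern learners run alone.

**Lemma 4.** *Suppose all proposals of a learner have loss at most $1$. With probability at least $1-(T+1)e^{-\Lambda}$, after each of its first $T$ steps,*
$$w\ell-Z\le(\text{accumulated loss})+25\sqrt{\Lambda n}+10\Lambda.$$

**Lemma 5.** *Assume the hypotheses of Lemma 2 with $c_0$ small enough, and let $h\ge\gamma/T$ and $\sigma\le s^*\le2\sigma$. Then all proposals of the cell learner have loss at most $1$. With probability at least $1-T^{-4}/2$, its accumulated loss is at all times $O(\sqrt{\Lambda n}+nh^4/\gamma^3)$.*

Call a learner *reliable* if, when it is run alone, with probability at least $1-T^{-4}$ we have $w\ell-Z\le\beta(n)$ after each of its first $T$ steps. One reliable learner per nest is enough. In particular, nothing is required of learners with the wrong cell or the wrong guess.

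**Lemma 6.** *If every nest has a reliable learner for every target, the regret of Algorithm 1 is $O\big(\Lambda(\sqrt{\Lambda MKT}+\epsilon T)\big)$.*

*Proof of Theorem 1.* We first find a reliable learner in each family. If $f^*=0$, then $\mathcal L(0)$ has loss zero. Suppose $f^*>0$. By Lemma 1(a), family I has a constant learner of loss zero, and family II has one of loss at most $\delta$. In family III, $\mathcal L(0)$ has loss at most $1/T$ if $x^*\le1/T$. Otherwise $g<1$ and $1/T<x^*\le s^*\le1$, so some cell learner satisfies the hypotheses of Lemma 5. In every case, Lemma 4 gives reliability when $C_1$ is large enough.

Lemma 6 now gives regret $O(\Lambda^{3/2}\sqrt{MNT})$ for family I. For family II with $\delta=(M/T)^{1/3}$, it gives $O(\Lambda^{3/2}M^{1/3}T^{2/3})$. For family III with $h=\gamma^{2/3}(M/T)^{1/9}$, it gives
$$O\big(\Lambda^{5/2}\sqrt{MT/h}+\Lambda Th^4/\gamma^3\big)=O\big(\Lambda^{5/2}\gamma^{-1/3}M^{4/9}T^{5/9}\big),$$
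provided $h\le c_0\gamma$. If $h>c_0\gamma$, the third term of (1) is at most $1/c_0$ times the second, and family III is not needed. $\square$

## 4. A regret lower bound

Let $\Lambda_\gamma=\min\{1/\gamma,\log(eT)\}$.

**Theorem 2.** *Let $N\ge7$, $T\ge M$ and $\gamma\in(0,1/2]$. Every policy has regret $\Omega(\Psi/\Lambda_\gamma^{2/9})$ on some instance satisfying (A1)–(A3). The instance has Bernoulli signals, utilities $v_{ij}\le1$, and a common dissimilarity parameter in $[\gamma,1/2]$ that may be revealed to the seller.*

**Remark 2 (dependence on $N$).** The lower bound of CSWZ takes all $\gamma_i=1/2$. In that case Theorem 2 gives $\Omega(\min\{\sqrt{MNT},M^{4/9}T^{5/9}\})$, with no logarithmic loss. Their conjectured rate is thus correct for aggregated feedback when $T\ge MN^9$. Theorem 2 makes no claim about policies that see the purchased product.

### 4.1. Construction of the hard instances

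Fix an integer $K\ge2$ with $2K+3\le N$, and $g\in[1/(K+1),1/2]$. Put
$$h=\frac1{K+1},\qquad \tau=\frac hg\le1,\qquad \lambda=\min\Big\{\frac1g,\log\frac e\tau\Big\}\ge1.$$
Let $y_k=e^{k\tau}$, $I_0=[0,1]$, and $I_k=(y_{k-1},y_k]$ for $1\le k\le K+1$. Define $\psi(y)=(1-g)y^{-g}$, so that $\int_0^y\psi=y^{1-g}$.

Each product has a base weight $\omega_j$ and a margin $\mu_j$. The products form blocks.

- Block $0$ has $N-2K-2$ identical products, of total weight $1$ and margin $1$.
- Block $k\ge1$ has two products $k^+,k^-$, each of weight $|I_k|/2$, with margins $\bar\psi_k\pm d_k$. Here $\bar\psi_k$ is the mean of $\psi$ on $I_k$, and $\bar\psi_k+2d_k$ is its mean on the left half of $I_k$.

On $[1,y_{K+1}]=[1,e^{1/g}]$ we have $-\psi'(y)\asymp g/y$. Since $|I_k|\asymp\tau y_k$, this gives $d_k\asymp h$. The margins of block $k\ge1$ lie in $\psi(I_k)$, so all margins are in $(0,1]$.

For a nonempty set $S$, let
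$$V(S)=\sum_{j\in S}\omega_j,\qquad s(S)=\frac{\sum_{j\in S}\omega_j\mu_j}{V(S)},\qquad \varphi(S)=V(S)^gs(S).$$
Set $\varphi(\emptyset)=0$ and $D(S)=1-\varphi(S)$. The union $U_k$ of blocks $0,\dots,k$ has $\varphi(U_k)=1$ for every $k$.

Now choose
$$0<\rho\le c_1\frac{h^4}{g^3\lambda^2},\tag{4}$$
where $c_1$ is a small absolute constant. A nest of *type* $k\in[K]$ is obtained from the base weights by two moves:

- weight $\rho y_k^{1-g}/(2d_k)$ goes from $k^-$ to $k^+$;
- weight $\rho y_k^{1-g}/(2d_{k+1})$ goes from $(k+1)^+$ to $(k+1)^-$.

Every block keeps its total weight. The sum $\sum\omega_j\mu_j$ rises by $\rho y_k^{1-g}$ in block $k$ and falls by the same amount in block $k+1$. Each weight changes by a fraction $O(\zeta)$, where
$$\zeta=\rho/(h\tau)\le c_1\tau^2,$$
and hence by at most one half. Write $V^k,s^k,\varphi^k$ for the resulting quantities. Then $\varphi^k(U_k)=1+\rho$.

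Say that $S$ *hits* $k$ if it contains block $k$, contains no product of block $k+1$, and $V(S)\in I_k\cup I_{k+1}$. A set hits at most one $k$. Define
$$e_k(S)=g\,\big|\log\big(V^k(S)/V(S)\big)\big|+|s^k(S)-s(S)|,\qquad e_k(\emptyset)=0.$$
This measures how much type $k$ changes the aggregated data of $S$.

**Lemma 7.** *For every $S\subseteq[N]$ we have $D(S)\ge0$, and:*

*(a) $\varphi^k(S)\le1-D(S)/2+\rho\,\mathbf 1\{S\text{ hits }k\}$ for all $k\in[K]$;*

*(b) $\sum_{k=1}^Ke_k(S)^2\lesssim\rho^2+\rho D(S)$.*

### 4.2. Reduction to average-case regret

Let $z=(1+\rho)/(4e)$, $r_{ij}=z+\mu_j/4\in[1/(4e),1/2]$ and $\gamma_i=g$. Give the nests independent uniform types $k_1,\dots,k_M$, and let $v_{ij}$ be $(eM)^{-1/g}$ times the corresponding weight. Then $v_{ij}\le1$, $u_i(S)\le1/M$, and $f_i(S)=\varphi^{k_i}(S)/(4eM)$. Signals are Bernoulli. We bound the regret averaged over the types, so we may assume the policy is deterministic.

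By (2), the assortment $(U_{k_1},\dots,U_{k_M})$ earns exactly $z$. Hence (2) and Lemma 7(a) give
$$R^*-R(\mathbf S)\ge\frac1{8eM}\sum_i\Big[\frac{D(S_i)}2+\rho\,\mathbf 1\{S_i\text{ does not hit }k_i\}\Big].\tag{5}$$

Fix a nest $i$ and the types of all other nests. Let $\mathcal E_k$ be the event that $\sum_tD(S_i^{(t)})\le\rho T$ and that $S_i^{(t)}$ hits $k$ in more than $T/2$ periods. These events are disjoint. Outside $\mathcal E_{k_i}$, nest $i$ contributes at least $\rho T/(16eM)$ to the sum of (5) over time.

### 4.3. Pinsker's inequality for a stopped history

Stop the history just before the outcome of the first period $t$ with $\sum_{t'\le t}D(S_i^{(t')})>\rho T$, if there is one. The stopped history determines every $\mathcal E_k$. Let $\mathbb P_k$ be its law when nest $i$ has type $k$, and $\mathbb P_0$ its law when nest $i$ has the base weights.

Consider one period. Let $u,u'$ be the attractions of nest $i$ under base weights and under type $k$. The law of the outcome given $i_t\ne i$ is the same in both cases. We use the bound $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\le(p-p')^2/(p'(1-p'))$. The indicator of $i_t=i$ contributes at most $(u-u')^2/u'$, and the signal contributes $O(u(s^k-s)^2)$. As $u\le1/M$ and $u'/u=(V^k/V)^g\in[1/2,2]$, the period contributes $O(e_k(S_i^{(t)})^2/M)$.

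The chain rule, Lemma 7(b) and the stopping rule now give
$$\sum_{k=1}^K\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\lesssim\frac{\rho^2T+\rho\cdot\rho T}{M}.$$
By the inequalities of Pinsker and Jensen,
$$\frac1K\sum_k\mathbb P_k(\mathcal E_k)\le\frac1K+O\Big(\rho\sqrt{\frac{T}{MK}}\Big).$$
For $\rho=c\sqrt{MK/T}$ with a small absolute $c$, this is at most $3/4$. Summing over nests, the average regret is at least $\rho T/(64e)\asymp\sqrt{MKT}$. This $\rho$ satisfies (4), for small enough $c$, as long as
$$g^3K^{9/2}\lambda^2\lesssim\sqrt{T/M}.\tag{6}$$

It remains to choose $K$ and $g$. Let $K_0=\min\{N,\gamma^{-2/3}(T/M)^{1/9},(T/M)^{1/3}\}$, so that $\Psi=\sqrt{MK_0T}$. Take
$$K=\max\big\{2,\lfloor K_0/(4\Lambda_\gamma^{4/9})\rfloor\big\},\qquad g=\max\{\gamma,1/(K+1)\}.$$
Then $2K+3\le N$, and (6) holds in each of three cases.

- If $K=2$, its left side is bounded.
- If $K>2$ and $g=1/(K+1)$, then $\lambda=1$ and the left side is at most $K^{3/2}\le\sqrt{T/M}$.
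- If $K>2$ and $g=\gamma$, then $1/\tau\le K\le T$, so $\lambda\le\Lambda_\gamma$. The left side is at most $\gamma^3K_0^{9/2}\le\sqrt{T/M}$.

Since $K\gtrsim K_0/\Lambda_\gamma^{4/9}$, Theorem 2 follows. $\square$

## 5. Conclusions

We have determined, up to logarithmic factors, the regret attainable from the aggregated data used by CSWZ. Treating level sets as unrelated is optimal for small catalogs. For large catalogs, the relation between attraction and mean revenue lets a cell of thresholds be learned at the cost of one, and the optimal exponent is $5/9$. It remains open to close the logarithmic gap and to attain (1) without knowing $\gamma$. We have not optimized the constants or tested the policy numerically.

# Proofs of Statements

## EC.1. Proof of Lemma 1

If $g=1$, then $x=x^*=0$ and $f(0)=G(0)=f^*$. Let $g<1$. For $x,m\ge0$, the weighted AM–GM inequality gives
$$x+m\ge(m/g)^g\big(x/(1-g)\big)^{1-g}.\tag{7}$$
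Taking $m=m(x)$ and multiplying by $V(x)^g$ yields $f(x)\ge H(x)$. (Both vanish if $\mathcal L(x)=\emptyset$.) Next, for all $x$,
$$G(x)\ge\sum_{j\in S^*}v_j(r_j-z-x)=V^*(s^*-x).\tag{8}$$
At $x^*$ this reads $G(x^*)\ge gs^*V^*$, so $H(x^*)\ge(V^*)^gs^*=f^*$. Since $H\le f\le f^*$, we get (b) and $G(x^*)=gs^*V^*$.

For (a), apply (7) with $x+\delta$ in place of $x$. As $G(x)\ge G(x^*)>0$ and $x+\delta\ge x^*$, we obtain $f(x)+\delta u(x)\ge H(x^*)=f^*$. $\square$

## EC.2. Proof of Lemma 2

Let $\kappa=(1-g)/g$ and $\Gamma(y)=G(x^*(1+y))/G(x^*)$. Points of $\mathcal C$ have $|y|\le h$. By (8) and $H\le H(x^*)$,
$$1-\kappa y\le\Gamma(y)\le(1+y)^{-\kappa}.$$
Since $h\le c_0g$, the second derivative of the upper bound is $O(\kappa/g)$ on $[-2h,2h]$. So the convex function $\Gamma(y)-1+\kappa y$ lies between $0$ and $O(\kappa h^2/g)$ there. Its subgradients on $[-h,h]$ are therefore $O(\kappa h/g)$ in absolute value.

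Because $-V(x)$ is a subgradient of $G$ at $x$, one of these subgradients is $\kappa(1-V(x)/V^*)$. Thus both $V(x)/V^*$ and $\Gamma$ equal $1+O(h/g)$ on $\mathcal C$. This proves the first claim for small $c_0$. As $V$ and $1/G$ are monotone, it also bounds the total variation of $1/m=V/G$ by $O(h/g)\cdot V^*/G(x^*)=O(h/(g^2s^*))$.

Finally, $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, so
$$\log\frac{H(x)}{f^*}\ge g\log(1-\kappa y)+(1-g)\log(1+y)\ge-\kappa y^2\ge-\frac{y^2}\gamma.\qquad\square$$

## EC.3. Proof of Lemma 3

On $\mathcal C$, the function $G$ is positive and piecewise linear with slope $-V$. Hence $J(x)=\log G(x_0)-\log G(x)$, and $m(a)e^{J(a)-J(x)}=G(x)/V(a)$. The same holds for $b$. With $V_\alpha=V(a)^\alpha V(b)^{1-\alpha}$, the expression minimized in (3) is
$$V_\alpha^{\,g}\big(x+G(x)/V_\alpha\big).$$
By (7), it is at least $H(x)$ for every $\alpha$. Since $V(b)\le V(x)\le V(a)$, some $\alpha$ has $V_\alpha=V(x)$, and there the expression equals $f(x)$. $\square$

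## EC.4. Proof of Lemma 4

Consider a step whose proposal has attraction $u$, value $f$ and loss $\Delta$. Let $\chi$ be the indicator of a purchase and $p=u/(1+u)$. Put $\xi=w$ if $\chi=0$, and $\xi=-(Y-z+\Delta)$ if $\chi=1$. We have $|\xi|\le2$ and $w^2\le w\le f+\Delta u\le2u$. Conditionally on the past,
$$\mathbb E\xi=\frac{w-f-\Delta u}{1+u}\le0,\qquad \mathbb E\xi^2\le6p.$$
For $0<\eta\le1/10$, let $X=\eta\xi-24\eta^2\chi$. Then $X\le1$, $\mathbb EX\le-24\eta^2p$, and
$$\mathbb EX^2\le12\eta^2p+2\cdot24^2\eta^4p\le24\eta^2p.$$
So $\mathbb Ee^X\le1+\mathbb EX+\mathbb EX^2\le1$. By Ville's inequality, with probability at least $1-e^{-\Lambda}$, we have $\sum\xi\le24\eta n+\Lambda/\eta$ at all times.

Take a union bound over $\eta=\min\{1/10,\sqrt{\Lambda/n'}\}$ for $n'=0,\dots,T$, and use $n'=n$. The claim follows because $\sum\xi$ equals $w\ell-Z$ minus the accumulated loss. $\square$

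## EC.5. Proof of Lemma 5

By Lemmas 1 and 2, on $\mathcal C$ we have $u(x)\asymp f^*/\sigma$, $m(x)\asymp g\sigma$ and $f(x)\ge f^*e^{-\rho_0}$. Also $|\mathcal C|\le2h\sigma$, and
$$\Delta(\mathcal L(x))\le\frac{f^*-f(x)}{u(x)}\lesssim\sigma\log\frac{f^*}{f(x)}.\tag{9}$$
Since $\rho_0\le c_0^2\gamma$, all losses are at most $1$. If $f^*\ge2$, then $f\ge1$ on $\mathcal C$ and all losses vanish. So assume $f^*<2$, which gives $1+u(x)\lesssim1/\sigma$.

Fix a phase $p$ and condition on the earlier phases. Each concentration bound below fails with probability at most $2e^{-\Lambda}$. Over all phases we use at most $P(5+2^{P+1})\le18T^4$ of them, so all hold with probability at least $1-T^{-4}/2$.

*Step 1: the anchors.* The quantity $1/\hat u$ is an average of $n_p$ independent geometric variables with mean $\mu=1/u$. Their Chernoff rate at $\mu'$ is $\int_\mu^{\mu'}\frac{\mu'-t}{t(1+t)}\,dt$. For $\mu'=(1\pm\eta)\mu$ and $\eta\le1$, this is at least $\eta^2/(8(1+u))$. Taking $\eta^2=8(1+u)\Lambda/n_p\lesssim\rho_p^2$ gives
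$$|\log(\hat u/u)|\lesssim\rho_p.$$
Hoeffding's inequality gives $|\hat m-m|\le\sqrt{\Lambda/n_p}\le\sigma\rho_p$. As $\rho_p/g\le c_0^2$, it follows that $|\log(\hat m/m)|\lesssim\rho_p/g$.

*Step 2: the integral.* Write $m_k=m(x_k)$ and $\varepsilon_k=\hat m(x_k)-m_k$. Hoeffding's inequality gives $|\varepsilon_k|\le\sigma\sqrt{\gamma\rho_p}\le\sigma h\le m_k/2$. Fix $x\in\mathcal X$, and let $l_k\le2^{-p}|\mathcal C|$ be the length of the part of the $k$th piece to the left of $x$. Then
$$\hat J(x)-J(x)=\Big(\sum_k\frac{l_k}{m_k}-J(x)\Big)-\sum_k\frac{l_k\varepsilon_k}{m_k^2}+\sum_k\frac{l_k\varepsilon_k^2}{m_k^2(m_k+\varepsilon_k)}.$$
We bound the three terms in absolute value, using $2^{-p}=\gamma\rho_p/h^2$.

- The first is at most $2^{-p}|\mathcal C|$ times the total variation of $1/m$. By Lemma 2, this is $O(\gamma\rho_p/g^2)$.
- The second is a weighted sum of $2^pq_p$ independent centered signals. By Hoeffding's inequality it is at most a constant times
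$$\frac{h\sigma}{(g\sigma)^2}\sqrt{\frac{\Lambda}{2^pq_p}}\le\frac{\gamma\rho_p}{g^2}.$$
- The third is at most a constant times $h\sigma\cdot\sigma^2\gamma\rho_p/(g\sigma)^3=h\gamma\rho_p/g^3$.

Since $h\le\gamma\le g$, we conclude that $|\hat J-J|\lesssim\rho_p/g$ on $\mathcal X$.

*Step 3: the interpolation formula.* Fix $\alpha$ and $x\in\mathcal X\cap[a,b]$. The bracket in (3) is $x+Q$, where $Q=G(x)/V_\alpha\asymp gs^*$ and $x\asymp(1-g)s^*$. Estimation replaces $Q$ by $Qe^t$, with $|t|\lesssim\rho_p/g\lesssim1$. For bounded $t$,
$$\frac{d}{dt}\log(x+Qe^t)\asymp\frac{Q}{x+Q}\asymp g.$$
So the logarithm of the bracket changes by $O(\rho_p)$. By Step 1, so does the logarithm of the factor in front. These bounds are uniform in $\alpha$. Hence, for an absolute constant $C_2\ge1$,
$$|\log(\hat F/F_{ab})|\le C_2\rho_p\quad\text{on }\mathcal X\cap[a,b].$$

*Step 4: the update.* Let $x^\circ$ be the point of $\mathcal X$ nearest to $x^*$. By Lemma 2, $H(x^\circ)\ge f^*e^{-\rho_P}$. Suppose $x^\circ\in[a,b]$, as is true initially. Lemma 3 and Step 3 give
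$$\hat F(x^\circ)\ge f^*e^{-2C_2\rho_p},\qquad \max\hat F\le f^*e^{C_2\rho_p}.$$
So $x^\circ$ remains in $[a,b]$. Moreover, each new anchor $x$ satisfies $f(x)\ge F_{ab}(x)\ge f^*e^{-6C_2\rho_p}$.

*Step 5: the accumulated loss.* By (9) and Step 4, the anchors used in phase $p$ have loss $O(\sigma\rho_p)$. They contribute $O(\Lambda/(\sigma\rho_p))$ in total. The sweep contributes at most a constant times
$$2^pq_p\,\sigma\rho_0\asymp\frac{\Lambda}{\sigma\rho_p}\cdot\frac{h^4/\gamma^3}{\rho_p}\lesssim\frac{\Lambda}{\sigma\rho_p}.$$
Summing a geometric series, phases $1,\dots,p$ together contribute $O(\sqrt{\Lambda n_p})$.

If $n\ge n_1$ and $p$ is the latest phase begun, then $n\gtrsim n_p$, so this is $O(\sqrt{\Lambda n})$. If $n<n_1$, only the first anchor has been used, and the accumulated loss is $O(n\sigma\rho_1)=O(\sqrt{\Lambda n})$. After phase $P$, each purchase adds $O(\rho_P)=O(h^4/\gamma^3)$. $\square$

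## EC.6. Proof of Lemma 6

Condition on the history before a run. Given the past and the event $i_t\in\{0,i\}$, nest $i$ is chosen with probability $u_i/(1+u_i)$, whatever the other nests offer. So each successive outcome delivered to a learner has the same conditional law as when the learner is run alone. Continuing the learner with fictitious outcomes after the run gives exactly the law of a run alone. By a union bound, with probability at least $1-MT^{-4}$, each nest $i$ has a learner whose index is at least $w_i=\min\{f_i^*,1\}$ throughout the run.

On this event, a learner of nest $i$ satisfies $w_i\ell-Z\le\beta(n)$ whenever it is selected. One outcome raises the left side by at most $1$. So every learner satisfies $w_i\ell-Z\le\beta(n)+1$ at all times.

If $z\le R^*$, then $\sum_iw_i\ge z$ by (2). Each no-purchase goes to one learner in every nest, and each purchase goes to one learner overall. By concavity of $\beta$, throughout the run,
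$$\sum_t(z-Y_t)\le\sum_i\ \sum_{\text{learners of }i}(w_i\ell-Z)\le B.\tag{10}$$
Also, for any target, the maximal Azuma–Hoeffding inequality shows that with probability at least $1-e^{-2\Lambda}$, throughout the run,
$$\sum_t(Y_t-R^*)\le\sqrt{\Lambda T}\le B.\tag{11}$$
There are at most $T$ runs and $M\le T$, so the failure events add $O(1)$ to the regret. Assume that none occurs.

By (10), an aborted run has $z>R^*$. A completed run has shortfall at most $B$ over at least $8B/d$ periods, so (11) gives $R^*\ge z-d/4$. Thus $R^*\in[\underline z,\bar z]$ at all times.

In a run of step 1 of Algorithm 1, whether completed, aborted or cut off by the horizon,
$$\sum_t(R^*-Y_t)\le\lceil8B/d\rceil\,d/2+B+1\le5B+2.$$
In the final run, the sum is at most $B+1$ by (10). Each update multiplies $d$ by at most $3/4$, so there are $O(\Lambda)$ runs and the regret is $O(\Lambda B)$.

If $\Lambda MK\le T$, then $B\lesssim\sqrt{\Lambda MKT}+\epsilon T$, as required. Otherwise the claimed bound exceeds $T$ and holds trivially. $\square$

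## EC.7. Proof of Lemma 7

The claims are immediate for $S=\emptyset$. Fix a nonempty $S$ and drop it from the notation. Let $A\subseteq[0,y_{K+1}]$ meet each $I_k$ in an initial segment whose length is the base weight of $S$ in block $k$. Then $|A|=V$. Call a block $k\ge1$ *split* if $S$ contains exactly one of its products. By the definition of the margins,
$$Vs\le\int_A\psi-\sum_{k\text{ split}}\frac{d_k|I_k|}2.$$
Since $\psi$ is decreasing and $|A|=V$, it follows that
$$V^{1-g}D\ge\int_{A\triangle[0,V]}|\psi(y)-\psi(V)|\,dy+\sum_{k\text{ split}}\frac{d_k|I_k|}2.\tag{12}$$
In particular, $D\ge0$. We divide the types $k\in[K]$ into three classes.

**Invisible types.** Here $S$ contains all four products of blocks $k,k+1$, or none of them. Then $e_k=0$ and $\varphi^k=1-D$, so (a) holds.

**Near types.** Here $S$ contains one of these blocks and no product of the other, and $V\in I_k\cup I_{k+1}$. At most two types are near. For them $V^k=V\asymp y_k$ and $|s^k-s|=\rho y_k^{1-g}/V\lesssim\rho$, so they contribute $O(\rho^2)$ to (b).

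If $S$ does not hit $k$, then $\varphi^k\le1-D$. If it does, then $\varphi^k=1-D+\rho(y_k/V)^{1-g}$, which gives (a) when $V\ge y_k$. Suppose instead that $V<y_k$. Since $A\supseteq I_k$, we have $\int_A\psi\le\int_0^{V-|I_k|}\psi+\int_{I_k}\psi$. Therefore
$$V^{1-g}D\ge\int_V^{y_k}\big[\psi(y-|I_k|)-\psi(y)\big]\,dy\gtrsim h(y_k-V),$$
where the last step uses convexity of $\psi$. As $V\ge1$, this gives $y_k/V-1\lesssim D/h$. Since $\rho\le c_1h$, we get $\rho(y_k/V)^{1-g}\le\rho+D/2$, and (a) follows.

**Exposed types.** These are all the others. Put
$$\pi_k=|I_k|/V,\qquad b_k=g+|\psi(y_k)-s|.$$
The set $S$ contains one of the four products, so $\pi_k\lesssim1$. The four margins are within $O(h)=O(g)$ of $\psi(y_k)$. If $\delta_j$ is the change in the weight of product $j$, then
$$V^k-V=\sum_{j\in S}\delta_j,\qquad s^k-s=\frac{1}{V^k}\sum_{j\in S}\delta_j(\mu_j-s).$$
Hence $e_k\lesssim\zeta\pi_kb_k$. Also $|\varphi^k-\varphi|\lesssim e_k$, because $V^g$, $(V^k)^g$, $s$ and $s^k$ are bounded. It suffices to prove
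$$\max_{k\text{ exposed}}\pi_kb_k\lesssim\frac D\tau,\qquad \sum_{k\text{ exposed}}(\pi_kb_k)^2\lesssim\lambda^2gD.\tag{13}$$
Indeed, the first bound and $\zeta\le c_1\tau^2$ give $|\varphi^k-\varphi|\le D/2$, and so (a). The second gives (b), since $\zeta^2\lambda^2g=\rho^2g^3\lambda^2/h^4\le c_1\rho$ by (4). In proving (13), we may assume that some type is exposed.

*Case 1: $D>g$.* Draw a product $j\in S$ with probability $\omega_j/V$, so that $\mathbb E\mu_j=s$. Each exposed $k$ has a product of $S$ in block $k$ or $k+1$. That product is drawn with probability $\asymp\pi_k$ and satisfies $b_k\lesssim g+|\mu_j-s|$. A product serves at most two types, so
$$\sum_{k\text{ exposed}}\pi_kb_k^2\lesssim g^2+\operatorname{Var}(\mu_j).$$
Let $k_0\ge1$ be the last block that $S$ meets, and let $X=\tau(k_0-k(j))$, where $k(j)$ is the block of $j$. Then $|\mu_j-\psi(y_{k_0})|\lesssim g(1+X)$. Since $V\gtrsim\tau y_{k_0}$,
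$$\Pr[X\ge t]\le y_{k_0}e^{-t}/V\lesssim e^{-t}/\tau.$$
So $\operatorname{Var}(\mu_j)\lesssim g^2\log^2(e/\tau)$. Also $\operatorname{Var}(\mu_j)\le1$. Together these give $\sum(\pi_kb_k)^2\lesssim g^2\lambda^2$. Both parts of (13) follow, because $g<D$ and $\lambda\le1/\tau$.

*Case 2: $D\le g$.* Now $V^g=(1-D)/s\in[1/2,e]$. Consequently, for $y\in[1,y_{K+1}]$,
$$|\psi(y)-\psi(V)|\asymp g|\log(y/V)|,\qquad |s-\psi(V)|=V^{-g}(g-D)\le2g.$$
With $t_k=\log(y_k/V)$, we obtain $b_k\lesssim g(1+|t_k|)$ and $\pi_k\asymp\tau e^{t_k}$.

We claim that for each exposed $k$, blocks $k$ and $k+1$ contribute $\gtrsim g|I_k|(\tau+|t_k|)$ to the right side of (12).

- If $V\in I_k\cup I_{k+1}$, then $|t_k|\le\tau$. One of the two blocks is split, as $k$ is neither invisible nor near. The last sum in (12) gives the claim.
- Otherwise, $[0,V]$ contains all of $I_k\cup I_{k+1}$ or none of it. The set $A$ contains one of the four half-intervals and misses another. So a whole half-interval lies in $A\triangle[0,V]$. The average of $|\log(y/V)|$ over it is at least $|t_k|-\tau$ and is also $\gtrsim\tau$. The integral in (12) gives the claim.

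Each block is counted at most twice, and $V^{1-g}\le2V$. Hence
$$D\gtrsim g\sum_{k\text{ exposed}}\pi_k(\tau+|t_k|).\tag{14}$$
The first part of (13) follows, since $1+|t_k|\le(\tau+|t_k|)/\tau$.

For the second part, we check that $\pi_k(1+|t_k|)^2\lesssim\lambda(\tau+|t_k|)$. If $t_k\le1$, the left side is $O(\tau)$. If $t_k>1$, then $\pi_k\lesssim1$ gives $t_k\lesssim\log(e/\tau)$, and $V^g\ge1/2$ gives $t_k\lesssim1/g$. So the left side is $O(\lambda t_k)$. Multiplying by $g^2\pi_k$, summing and applying (14) gives $\sum(\pi_kb_k)^2\lesssim\lambda gD\le\lambda^2gD$. This proves (13) and the lemma. $\square$
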